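# Coupled Predictors for Sequences with Apparent Markov Structure of Unknown Order

Claude

*Autonomous unpublished manuscript*

*Abstract*—**An arbitrary binary sequence is guessed one symbol at a time, and the expected number of correct guesses is compared with the kth-order Bayes envelope. We give one predictor, knowing neither the order k nor the length n, whose regret is at most $\min\{V_k(n),\,0.48\sqrt{2^kn}\}+3\sqrt{(k+2)n}$ for all sequences, all k, and all n. Here $V_k(n)$ is the minimax regret when k and n are both known. The predictor is asymptotically minimax as $k\to\infty$, uniformly in $n\ge2^k$. The constant 0.48 comes from coupling the games played in overlapping states. Such coupling is necessary. For predictors that treat the $2^k$ subsequences separately, as that of Cover and Shenhar does, the best constant is exactly 1/2 when first n and then k tends to infinity. We also show that for every $k\ge2$ and large n the minimax constant exceeds the coin-tossing value $(2\pi)^{-1/2}$ by a small amount independent of k. The exact minimax constant is not determined.**

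## I. Introduction

A statistician guesses the successive terms of a binary sequence about which nothing is assumed. Afterwards the score is compared with that of the best table that guesses each term from the k terms before it. We call those k terms the state, and the expected shortfall in correct guesses the regret. Cover and Shenhar [1] played a separate game in each of the $2^k$ states. They obtained regret at most $3\cdot2^k\sqrt n+O(k)$ at every time n. The right order of magnitude is now known to be $\sqrt{2^kn}$, and we are concerned with the factor in front of it.

Let us first ask whether anything is lost by keeping the games apart. It might seem that nothing is, since a table may fill in its entries independently. But nature cannot visit the states in any order it likes. Take k = 3 and the states 010 and 011. Both are entered just after the symbols 01, and the next symbol decides between them. If nature tosses a coin for that symbol, it has no say in which of the two games is played next. If nature insists on one of them, the symbol becomes predictable, and the step inflicts no regret.

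The statistician can profit from this dilemma by adapting faster in one of the two states and more slowly in the other. We shall construct such a rule for known k and n, with regret at most $(0.48+2^{1-k})\sqrt{2^kn}$. For $k\ge7$ this is below $\frac12\sqrt{2^kn}$, the best bound we know how to obtain from earlier work. We shall also prove that separate games, however well played, cannot improve on the constant 1/2 in the limit of large n and then large k.

Next, suppose that the statistician is told neither k nor n. Must the leading constant suffer? For large k it need not. Our main result is a single predictor whose regret, for every sequence, order, and length, is at most

$$\min\left\{V_k(n),\ 0.48\sqrt{2^kn}\right\}+3\sqrt{(k+2)n},$$

where $V_k(n)$ is the least regret that could be guaranteed if k and n were announced.

Finally, one may ask whether fair coin tossing is nature's best plan, as it is for k = 0. We show that for $k\ge2$ it is not, even to leading order.

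## II. Preliminaries

We write the symbols as $\pm1$, or simply $\pm$, and put $d=2^k$. An initial past $\dots,x_{-1},x_0$ is shown to the statistician without being scored. If there is no such past, any fixed padding will do. The state at time t is $z_t=(x_{t-k+1},\dots,x_t)$.

A predictor chooses a bet $b_t\in[-1,1]$ as a function of the symbols before $x_t$, and guesses $+1$ with probability $(1+b_t)/2$. A table is a map $s:\{\pm\}^k\to\{\pm1\}$. Let

$$D_n(z)=\sum_{t=1}^n x_t\,1\{z_{t-1}=z\}.$$

The regret $R_k(x,n)$ is the number of correct guesses of the best table minus the expected number for the predictor. Thus

$$2R_k(x,n)=\max_s\sum_{t=1}^n\big(s(z_{t-1})-b_t\big)x_t=\sum_z|D_n(z)|-\sum_{t=1}^n b_tx_t. \tag{1}$$

The gap $P_c^*-\bar S_n$ bounded in [1, Theorem 1] is at most $(R_k+2k)/n$. The term 2k allows for the different treatment of the first k plays.

The predictor of [1] rests on the zero-order theory of Blackwell [2] and Hannan [3]. Cover [4] solved the case k = 0 with known n, where the minimax regret is asymptotic to $\sqrt{n/2\pi}$. Feder, Merhav, and Gutman [5] obtained regret of order $\sqrt{dn}$, and Cesa-Bianchi and Lugosi [6] showed that this order is correct. Fair coin tossing and the central limit theorem give the asymptotic lower bound $\sqrt{dn/2\pi}\approx0.399\sqrt{dn}$.

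Several general results supply upper bounds when k is known. The optimal horizon-free rule for two experts, due to Harvey, Liaw, Perkins, and Randhawa [7], gives $0.654\sqrt{dn}$ when used in each state. Exponential weighting of the $2^d$ tables gives $0.589\sqrt{dn}$ for known n. A recent algorithm of Cai et al., as reported in [8], attains that constant without knowledge of n as $k\to\infty$. Gradient descent [9] on the cube $[-1,1]^d$, tuned to n, gives $\frac12\sqrt{dn}$. None of these upper bounds uses the overlap of successive states.

The overlap is central to the work of Drenska and Kohn [10] and of Calder and Drenska [11], [12] on history-dependent experts. They correct the gradient of a potential by a small term that depends on the position in the de Bruijn graph, and we borrow this idea. The diffusion limit in [11] is obtained under hypotheses that keep the optimal bet strictly inside $[-1,1]$; see [11, Remark 1.5]. In our problem the bets reach $\pm1$. The potential must therefore be built to work even when the correction cannot be applied.

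Section III describes the minimax goal. Sections IV and V construct the coupled predictor, and Section VI removes the knowledge of k and n. Section VII proves the two lower bounds.

## III. The Minimax Goal for the Prediction Score

Define

$$V_k(n)=\min_{\text{predictors}}\ \max_x R_k(x,n), \tag{2}$$

where the maximum includes the initial past. Backward induction shows that the minimum is attained. We collect some standard properties.

*Lemma 1:*

a) A predictor with $R_k(x,T)\le V$ for all x has $R_k(x,n)\le V$ for all x and all $n\le T$.

b) $V_k(n+n')\le V_k(n)+V_k(n')$.

c) $V_k(n)\le\min\{n/2,\ \frac12\sqrt{dn}\}$.

d) There is an absolute constant $c_0>0$ such that $V_k(n)\ge c_0\sqrt{dn}$ whenever $n\ge d$.

*Proof:* For a), continue x beyond time n by obeying a table that is best at time n. Every added term in (1) is nonnegative. For b), restart after n plays. One table cannot score more than two tables chosen separately for the two parts.

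For c), the bets $b_t=0$ give n/2. For the other bound let $a>0$ and take Huber's function

$$H(u)=\begin{cases}a/2+u^2/(2a),&|u|\le a,\\ |u|,&|u|>a.\end{cases} \tag{3}$$

It is 1-Lipschitz, dominates $|u|$, and has second differences at most 1/a. When the count of the current state is u, bet $\frac12[H(u+1)-H(u-1)]$. Then $\sum_zH(D_t(z))-\sum_{i\le t}b_ix_i$ grows by at most $1/(2a)$ per play. Hence $2R_k\le da/2+n/(2a)$, and we take $a=\sqrt{n/d}$.

For d), let all symbols, including the initial past, be fair coins. Then $2V_k(n)\ge\sum_zE|D_n(z)|$. Fix z, write $D=D_n(z)$, let N be the number of plays in state z, and put $\lambda=n/d\ge1$. We have $ED^2=EN=\lambda$. Also

$$P(z_{t+j}=z\mid z_t=z)\le2^{-j}+1/d,$$

so $EN^2\le\lambda+2\lambda(1+\lambda)\le5\lambda^2$. Burkholder's inequality bounds $ED^4$ by an absolute multiple of $EN^2$. Hölder's inequality, in the form $E|D|\ge(ED^2)^{3/2}(ED^4)^{-1/2}$, finishes the proof. ∎

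## IV. A Potential for a Pair of States

We seek a replacement for $H(u)+H(v)$ that is smaller at the origin. Its two second differences will still sum to at most 2/a, but either one may be as large as $3/(2a)$. Write $\Delta_1$ and $\Delta_2$ for the central second differences in the two coordinates of $\mathbb Z^2$.

Choose an integer $m\ge1$ and a number a with

$$0<a\le a_m:=\frac{(2m+1)(5m-1)}{12m}=\frac{5m}{6}+\frac14-\frac1{12m}. \tag{4}$$

Let $\Omega=\{-m,\dots,m\}^2$, and define

$$Q(i,j)=\frac{i^2+j^2}{2}-\frac{i^4-6i^2j^2+j^4-i^2-j^2}{24m^2}, \tag{5}$$

$$c=\max_{(i,j)\in\Omega}\left\{|i|+|j|-\frac{Q(i,j)}a\right\}\ge0, \tag{6}$$

$$G(u,v)=c+\min_{(i,j)\in\Omega}\left\{\frac{Q(i,j)}a+|u-i|+|v-j|\right\}. \tag{7}$$

For each $(u,v)\in\mathbb Z^2$ fix a minimizer (i,j) in (7), and set $\theta(u,v)=(j^2-i^2)/(2m^2)$.

*Lemma 2:* We have $G(0,0)\le c$. Moreover, on $\mathbb Z^2$,

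i) $G(u,v)\ge|u|+|v|$;

ii) a unit step in either coordinate changes G by at most 1;

iii) $|\theta|\le\frac12$, $\ \Delta_1G\le(1+\theta)/a$, and $\Delta_2G\le(1-\theta)/a$.

*Proof:* The bound at the origin follows from $Q(0,0)=0$. Property i) follows from (6) and the triangle inequality. Property ii) is immediate from (7), and $|\theta|\le\frac12$ holds because $(i,j)\in\Omega$.

Direct calculation gives

$$\Delta_1Q(i,j)=1+\frac{j^2-i^2}{2m^2},\qquad \Delta_2Q(i,j)=1-\frac{j^2-i^2}{2m^2}, \tag{8}$$

and

$$Q(m+1,j)-Q(m,j)=(2m+1)\left[\frac12-\frac{2m^2+2m-6j^2}{24m^2}\right]\ge a_m\ge a. \tag{9}$$

Let (i,j) be the chosen minimizer at (u,v). If $u\ne i$, using the same (i,j) at $(u\pm1,v)$ shows that $\Delta_1G(u,v)\le0$, which suffices. If $u=i$, we claim that for both signs

$$G(u\pm1,v)-G(u,v)\le\frac{Q(i\pm1,j)-Q(i,j)}{a}. \tag{10}$$

When $(i\pm1,j)\in\Omega$, use that point in (7). Otherwise the right side is at least 1, by (9) and the evenness of Q, while the left side is at most 1. Adding the two inequalities (10) and using (8) bounds $\Delta_1G$. The argument for $\Delta_2G$ is symmetric. ∎

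The next lemma measures the saving. With $H(u)+H(v)$ in place of G, the number 1.92 would be 2.

*Lemma 3:* For every $y\ge0.96$ there are m and a satisfying (4) such that

$$1\le a\le\tfrac32y\qquad\text{and}\qquad c+\frac{y^2}{a}\le1.92\,y. \tag{11}$$

*Proof:* For $y\le3$ use the following table. Each value of c comes from evaluating (6) at the points $0\le j\le i\le m$. By convexity in y, the second inequality in (11) need only be checked at the ends of each range.

| range of y | m | a | maximizer in (6) | c | $c+y^2/a$ at the ends (rounded up) | 1.92y at the ends |
|---|---|---|---|---|---|---|
| [0.96, 4/3] | 1 | 1 | (1,1) | 3/4 | 1.672, 2.528 | 1.8432, 2.56 |
| [4/3, 9/4] | 2 | 15/8 | (2,1) | 8/5 | 2.549, 4.300 | 2.56, 4.32 |
| [9/4, 3] | 3 | 8/3 | (2,2) | 19/8 | 4.274, 5.750 | 4.32, 5.76 |

For larger y we need a general estimate of c. For $(i,j)\in\Omega$ put $\sigma=|i|+|j|\le2m$ and $\delta=|i|-|j|$. Then

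$$Q=\frac{\sigma^2+\delta^2}{4}+\frac{\sigma^4-6\sigma^2\delta^2+\delta^4+2\sigma^2+2\delta^2}{96m^2}\ \ge\ \frac{\sigma^2}4+\frac{\sigma^4}{96m^2}\ \ge\ \frac{7\sigma^2}{24}-\frac{m^2}{24}.$$

The first inequality uses $\sigma^2\le4m^2$, and the second uses $(\sigma^2-2m^2)^2\ge0$. Maximizing over real $\sigma$ in (6) gives

$$c\le\frac{6a}{7}+\frac{m^2}{24a}. \tag{12}$$

It is therefore enough to make

$$\psi(m,a,y)=\frac{6a}7+\frac{m^2/24+y^2}{a}-1.92\,y$$

nonpositive. On $a>0$ this function is jointly convex and homogeneous of degree one. Furthermore,

$$\psi\left(1,\tfrac56,\tfrac34\right)<1.4393-1.44<0,\qquad \psi\left(4,\tfrac{53}{15},\tfrac{15}4\right)<7.198-7.2<0.$$

Given $y\ge3$, write $y=\frac34(m+r)$ with an integer $m\ge4$ and $0\le r<1$, and take $a=\frac56m+\frac r5$. Then (4) holds and $1\le a\le\frac{10}9y$. Since

$$(m,a,y)=(m-4r)\left(1,\tfrac56,\tfrac34\right)+r\left(4,\tfrac{53}{15},\tfrac{15}4\right)$$

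with nonnegative coefficients, we have $\psi(m,a,y)\le0$. ∎

## V. kth-Order Predictor with Coupled States

Let $k\ge2$. Group the states into the d/2 pairs $\{w+,w-\}$, where $w\in\{\pm\}^{k-1}$. If w is not constant, let $(G_w,\theta_w)=(G,\theta)$. For the two constant words w, let $G_w(u,v)=H(u)+H(v)$ and $\theta_w=0$, with the same a. Properties i)–iii) of Lemma 2 then hold for every w.

For a vector D of counts, evaluate $G_w$ and $\theta_w$ at $(D(w+),D(w-))$. Define

$$\Gamma(D)=\sum_wG_w,\qquad \rho(D,w\beta)=\beta\,\theta_w,\qquad \Phi(D,z)=\Gamma(D)+\frac{\rho(D,z)}{2a}. \tag{13}$$

Here $w\beta$ is the state consisting of w followed by the symbol $\beta$.

Suppose the present counts are D and the present state is z. Let z′ be z without its oldest symbol, and let $e_z$ be the unit vector at z. If the next symbol is $\xi$, the potential becomes $\Phi^\xi=\Phi(D+\xi e_z,z'\xi)$. The *coupled predictor* bets

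$$b=\text{the point of }[-1,1]\text{ nearest to }\tfrac12(\Phi^+-\Phi^-). \tag{14}$$

*Theorem 1:* For all $k\ge0$ and $n\ge1$,

$$V_k(n)\le\left(0.48+2^{1-k}\right)\sqrt{2^kn}. \tag{15}$$

When $k\ge2$ and $y=\sqrt{n/2^k}\ge0.96$, this bound is achieved by (14) with the parameters of Lemma 3.

*Proof:* If $k\le1$ or $y<0.96$, Lemma 1c) gives (15). In the remaining case we show that every play satisfies

$$\Phi^\xi-b\xi\le\Phi(D,z)+\frac1{2a},\qquad \xi=\pm1. \tag{16}$$

By the choice (14),

$$\max_\xi(\Phi^\xi-b\xi)=\max\left\{\tfrac12(\Phi^++\Phi^-),\ \Phi^+-1,\ \Phi^--1\right\}. \tag{17}$$

The first entry corresponds to a coin toss, and the others to a forced symbol.

Consider the first entry. The play changes only the count D(z). The state z belongs to the pair $\{z'+,z'-\}$ only if z is constant, and in that case $\theta_{z'}$ vanishes identically. Thus $\theta_{z'}$ is always unchanged by the play, and the terms $\pm\theta_{z'}/(2a)$ in $\Phi^\pm$ cancel. By iii),

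$$\tfrac12(\Phi^++\Phi^-)=\tfrac12\big[\Gamma(D+e_z)+\Gamma(D-e_z)\big]\le\Gamma(D)+\frac{1+\rho(D,z)}{2a}=\Phi(D,z)+\frac1{2a}.$$

For the other entries, ii) and $|\rho|\le\frac12$ give

$$\Phi^\xi-1\le\Gamma(D)+\frac1{4a}\le\Phi(D,z)+\frac1{2a}.$$

This proves (16).

The initial potential is at most $dc/2+2a+1/(4a)$, where 2a accounts for the two constant words. By i), the final potential is at least $\sum_z|D_n(z)|-1/(4a)$. Summing (16) and using (1) and (11), we obtain

$$2R_k(x,n)\le\frac d2\left(c+\frac{y^2}a\right)+2a+\frac1{2a}\le0.96\,dy+\frac{15}4y.$$

Since $dy=\sqrt{dn}$, this implies (15). ∎

## VI. A Predictor for Unknown Order and Length

We now combine restarts, a grid of horizons, and exponential weighting. These devices are standard. What matters here is that a fine enough grid has logarithmic size of order k, independently of n.

We use the following known bound; see [13, Section II-A]. Let countably many predictors be given positive weights $w_i$ summing to one, and let $\eta_t$ be positive and nonincreasing. For every sequence, every n, and every i, the expected number of errors of their exponentially weighted average exceeds that of predictor i by at most $\eta_n^{-1}\ln(1/w_i)+\frac18\sum_{t\le n}\eta_t$. With $\eta_t=\nu/\sqrt t$, the excess is at most

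$$\left(\frac{\ln(1/w_i)}{\nu}+\frac\nu4\right)\sqrt n. \tag{18}$$

Fix k and put $q=4d$. For $1\le i\le q^2$, let the predictor $A_{k,i}$ divide time into blocks ending at

$$T_l=iq^l,\qquad l=0,1,2,\dots.$$

In block l it runs afresh a minimax predictor of order k and horizon $T_l$, treating all earlier symbols as the initial past.

Let $A_k$ be the exponentially weighted average of these $q^2$ predictors, with equal weights and $\nu=2\sqrt{\ln q^2}$. Finally, let A be the exponentially weighted average of $A_0,A_1,\dots$, with weights $1/((k+1)(k+2))$ and $\nu=4$.

*Theorem 2:* The predictor A satisfies

$$R_k(x,n)\le\min\left\{V_k(n),\ 0.48\sqrt{2^kn}\right\}+3\sqrt{(k+2)n} \tag{19}$$

for all x, all $k\ge0$, and all $n\ge1$. Consequently, there is an absolute constant C such that

$$\max_xR_k(x,n)\le\left(1+C\sqrt{(k+2)2^{-k}}\right)V_k(n)\qquad\text{whenever }n\ge2^k. \tag{20}$$

*Proof:* Given k and n, let $j\ge0$ be the least integer with $n\le q^{j+2}$, and take $i=\lceil n/q^j\rceil\le q^2$. If j = 0, then $T_j=n$. Otherwise $n>q^{j+1}$ and $T_j-n<q^j$. In both cases $0\le T_j-n\le n/q$.

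By Lemma 1a)–c), the regret of $A_{k,i}$ at time n is at most

$$\sum_{l=0}^jV_k(T_l)\le V_k(n)+\frac12\sqrt{\frac{dn}{q}}+\frac{\sqrt{dT_j}}{2(\sqrt q-1)}\le V_k(n)+0.81\sqrt n.$$

The last step uses $\sqrt q-1\ge\sqrt d$ and $T_j\le5n/4$.

By (18), passing to $A_k$ costs at most

$$\sqrt{n\ln q^2}\le1.18\sqrt{(k+2)n}.$$

Passing to A costs at most

$$\left(1+\tfrac12\ln(k+2)\right)\sqrt n\le\sqrt{(k+2)n}.$$

Since $0.81\le0.58\sqrt{k+2}$, we have

$$R_k(x,n)\le V_k(n)+2.76\sqrt{(k+2)n}. \tag{21}$$

Lemma 1c) and Theorem 1 together give

$$V_k(n)-0.48\sqrt{dn}\le\min\left\{0.02\sqrt d,\ 2/\sqrt d\right\}\sqrt n\le0.2\sqrt n.$$

With (21) this proves (19). Lemma 1d) then gives (20). ∎

## VII. Two Lower Bounds

Both arguments require nature to control how often each state occurs. Let N(z) count the plays in state z, and let $N(z,\xi)$ count those with outcome $\xi$.

*Lemma 4:* Fix k and $\gamma>0$. For each n consider a random sequence of length n and a possibly random transition law $P(\xi|z)\ge\gamma$, with stationary distribution $\mu$. Suppose that $N(z,\xi)-N(z)P(\xi|z)=o(n)$ in probability for all z and $\xi$. Then $N(z)=n\mu(z)+o(n)$ in probability.

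*Proof:* The numbers of entrances to and exits from any state differ by at most one. Hence the probability vector $N(\cdot)/n$ satisfies the stationarity equations of P up to o(1). The laws with $P\ge\gamma$ form a compact set, and each has a unique stationary distribution. Approximate solutions are therefore uniformly close to the exact ones. ∎

### A. Separate Subsequences

Call a predictor *separated* if its bet in state z depends only on k, n, z, and the string of outcomes of the earlier plays in state z. Apart from their treatment of the first k symbols, the kth-order predictors of [1] and [5] are separated. So is the rule based on (3). Let $V_k^{\rm sep}(n)$ be the minimax regret within this class.

The weakness of such a predictor is that nature may repeat one string in many states without being noticed.

*Theorem 3:* For all k and n, $V_k^{\rm sep}(n)\le\frac12\sqrt{2^kn}$. Moreover,

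$$\lim_{k\to\infty}\ \liminf_{n\to\infty}\ \frac{V_k^{\rm sep}(n)}{\sqrt{2^kn}}=\frac12. \tag{22}$$

*Proof:* The upper bound was proved in Lemma 1c). For the lower bound fix $\varepsilon\in(0,1)$ with $1/\varepsilon$ an integer, and put

$$a=\left\lfloor\sqrt{\frac{n}{(1+2\varepsilon)d}}\right\rfloor.$$

Toss a fair coin until the partial sum S reaches $\pm a$, or until $a^2/\varepsilon$ tosses have been made. Call the resulting string Y and its length $\tau$. The untruncated hitting time has mean $a^2$, so

$$E\tau\le a^2,\qquad E|S_\tau|\ge(1-\varepsilon)a. \tag{23}$$

Let $h=\lceil k^{1/4}\rceil$. Assign a word e of length k + 1 with r plus signs to the band $j(e)=\lfloor r/h\rfloor$. Let $p_j$ be the fraction of words in band j. Then $p^*=\max_jp_j=O(h/\sqrt k)$, which tends to zero.

Call z *interior* if $z+$ and $z-$ lie in the same band, which we then call the band of z. For any other state, the number of plus signs is congruent to $-1$ modulo h. By unimodality of the binomial distribution, these other states form a fraction at most $1/h+O(k^{-1/2})$.

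Draw an independent copy $(Y_j,\tau_j)$ of $(Y,\tau)$ for each band, and set

$$F(e)=\tau_{j(e)}+\varepsilon a^2,\qquad F(z)=\frac{F(z+)+F(z-)}2,\qquad P(\xi|z)=\frac{F(z\xi)}{2F(z)}.$$

Since F(e) depends only on the number of plus signs in e, we also have $F(z)=[F(+z)+F(-z)]/2$. The stationary distribution of P is therefore $F(z)/\Sigma$, where

$$\Sigma=\sum_zF(z)=d\sum_jp_j(\tau_j+\varepsilon a^2).$$

The variance of $\sum_jp_j\tau_j$ is at most $p^*a^4/\varepsilon^2$. Since $n\ge(1+2\varepsilon)da^2$, Chebyshev's inequality gives $\Pr(\Sigma>n)\le p^*/\varepsilon^4$.

Nature now plays as follows. On successive visits to an interior state of band j, it emits the symbols of $Y_j$, and after that fresh fair coins. In every other state it emits fresh symbols with law $P(\cdot|z)$.

Fix k and let $n\to\infty$. The transition probabilities are bounded below in terms of $\varepsilon$, and equal 1/2 at interior states. The partial sums of each $Y_j$ are at most $a=O(\sqrt n)$ in absolute value. The centered counts of fresh symbols are martingales of variance at most n. Thus Lemma 4 applies, and $N(z)=nF(z)/\Sigma+o(n)$ in probability. For interior z in band j we have $F(z)=\tau_j+\varepsilon a^2$, and $\varepsilon a^2$ is of order n. Hence

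$$\limsup_{n\to\infty}\Pr(N(z)<\tau_j)\le p^*/\varepsilon^4. \tag{24}$$

Choose a table as follows, breaking ties in favor of +. At an interior state of band j, let s(z) be the sign of the sum of $Y_j$. Elsewhere let it be the more probable symbol under P. Given the strings and the past, each fresh symbol contributes a nonnegative expectation to the sum in (1) for this table.

The copied symbols at an interior state z contribute $B(\min\{N(z),\tau_j\})$, where

$$B(l)=s(z)\sum_{i\le l}Y_{j,i}-\sum_{i\le l}\beta_iY_{j,i}.$$

Here $\beta_i$ is the bet prescribed in state z after the outcomes $Y_{j,1},\dots,Y_{j,i-1}$. Because the predictor is separated, it depends on no other symbols. Both sums, stopped at $\tau_j$, are therefore martingales with second moment at most $a^2$.

It follows from (23) that $EB(\tau_j)\ge(1-\varepsilon)a$. Doob's inequality gives $\|\max_{l\le\tau_j}|B(l)|\|_2\le4a$. By the Cauchy–Schwarz inequality,

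$$EB(\min\{N(z),\tau_j\})\ge(1-\varepsilon)a-8a\sqrt{\Pr(N(z)<\tau_j)}.$$

The law of the sequence does not depend on the predictor. Summing over interior states and using (24), we obtain

$$\liminf_{k\to\infty}\ \liminf_{n\to\infty}\frac{2V_k^{\rm sep}(n)}{\sqrt{dn}}\ge\frac{1-\varepsilon}{\sqrt{1+2\varepsilon}}.$$

Now let $\varepsilon\to0$. ∎

### B. Coin Tossing Is Not Least Favorable

Late in the game, the best table entry in some states is nearly settled. Nature can bias these states toward their majority symbols at little cost, and so direct more plays to states that are still in doubt.

*Theorem 4:* For every $k\ge2$,

$$\liminf_{n\to\infty}\frac{V_k(n)}{\sqrt{2^kn}}\ge\frac1{\sqrt{2\pi}}+2\cdot10^{-7}. \tag{25}$$

*Proof:* Nature tosses fair coins for the first $n_1=\lfloor0.9n\rfloor$ plays. Put $X_z=D_{n_1}(z)/\sqrt{n_1/d}$. The counts are martingales, no two of which move at the same play. By Lemma 4 and the martingale central limit theorem, the $X_z$ converge jointly to independent standard normal variables.

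For $w\in\{\pm\}^{k-2}$ consider the four states $\alpha w\beta$, with $\alpha,\beta\in\{\pm\}$. Call $(+,w,+)$ the *target* of w. Call the two states $(-,\alpha,w)$ its *valves*. Declare w *active* if

- $|X|\le1/3$ at the target;
- $|X|\ge1$ at the other three states $\alpha w\beta$;
- $\alpha X_{(-,\alpha,w)}\ge1$ for both $\alpha$.

A valve is never a target, since their first symbols differ. If a valve coincides with one of the other three states, one condition merely implies another. With Z standard normal, the limiting probability that w is active is thus at least

$$\Pr(|Z|\le\tfrac13)\Pr(|Z|\ge1)^3\Pr(Z\ge1)^2>2\cdot10^{-4}. \tag{26}$$

Let $r_w=1/4$ for active w and $r_w=0$ otherwise, and put $f(\alpha w\beta)=1+\alpha\beta r_w$. For the remaining plays nature uses the Markov chain whose next symbol has mean

$$\bar x(+,\alpha,w)=0,\qquad \bar x(-,\alpha,w)=\frac{2\alpha r_w}{f(-,\alpha,w)}.$$

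Note that $|\bar x|\le2/3$. Also $f(+v)+f(-v)=2$ for every word v of length k − 1. Hence

$$\sum_{\zeta=\pm}f(\zeta,\alpha,w)\,\frac{1+\beta\bar x(\zeta,\alpha,w)}2=1+\alpha\beta r_w=f(\alpha w\beta),$$

so the stationary distribution is f/d.

For any predictor, $E\sum_tb_tx_t\le E\sum_{t>n_1}|\bar x(z_{t-1})|$. In a biased state, $\bar x(z)$ has the sign of $X_z$. Given the first $n_1$ symbols, the expectation of $|D_n(z)|$ is therefore at least $|D_{n_1}(z)|$ plus $|\bar x(z)|$ times the expected number of later plays in z. These last terms cover the predictor's gain in (1).

In an unbiased state, the later increment of the count, divided by $\sqrt{n_1/d}$, is asymptotically normal with variance $f(z)/9$. This again follows from Lemma 4 and the martingale central limit theorem. The convergence is uniform over the first $n_1$ symbols, since only finitely many chains and starting states can occur. The normalized variables involved have bounded second moments, so their absolute first moments converge.

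With $\varphi$ the standard normal density, write

$$g(x,v)=E|x+\sqrt vZ|-|x|=\int_0^v\frac{\varphi(x/\sqrt t)}{\sqrt t}\,dt.$$

The boundaries of the activity conditions have Gaussian measure zero. We conclude that

$$\liminf_{n\to\infty}\frac{2V_k(n)}{\sqrt{n_1/d}}\ge E\sum_z\Big[|X_z|+1\{\bar x(z)=0\}\,g\big(X_z,f(z)/9\big)\Big], \tag{27}$$

where the $X_z$ are now independent standard normal variables.

Compare the right side with

$$E\sum_z\big[|X_z|+g(X_z,1/9)\big]=d\sqrt{\frac{20}{9\pi}}.$$

The target of each active w gains

$$\int_{1/9}^{5/36}\frac{\varphi(X/\sqrt t)}{\sqrt t}\,dt\ge\frac{\varphi(1)}{6\sqrt5}>0.018.$$

At most five other terms change for each active w. Each has $|X_z|\ge1$, and so loses at most $g(1,1/9)\le\varphi(3)/3<0.0015$. The net gain exceeds 0.01 per active w.

There are d/4 words w. By (26), the right side of (27) is at least $d\,[\sqrt{20/(9\pi)}+5\cdot10^{-7}]$. Multiplying by $\sqrt{0.9}/(2d)$ gives (25). ∎

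## VIII. Remarks

Theorems 1 and 3 show that the decomposition into $2^k$ separate games loses a fixed proportion of the regret for large orders and long sequences. No choice of zero-order rules can recover it. Theorem 2 shows that ignorance of k and n loses only a vanishing proportion.

The leading constant in (19) matters only for fairly large k. The bound is smaller than the $3\cdot2^k\sqrt n$ of [1] for every $k\ge1$. It is smaller than the horizon-free bound obtained from [7] for $k\ge13$, and smaller than $\frac12\sqrt{2^kn}$ for $k\ge19$.

The rule (14) is explicit. Each bet involves two pairs of states and a bounded number of minimizations over $\Omega$. The predictor A uses minimax rules and an infinite mixture, and we make no claim that it is efficient.

We have not found the exact minimax constant, nor shown that it converges as k grows. For each $k\ge2$, every limit point of $V_k(n)/\sqrt{2^kn}$ as $n\to\infty$ lies between $(2\pi)^{-1/2}+2\cdot10^{-7}$ and $\min\{\frac12,\,0.48+2^{1-k}\}$. The gap in (25) was not optimized; its interest is that it does not vanish with k. By (20), the predictor A attains the true leading term as $k\to\infty$, whatever that term may be.

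## References

[1] T. M. Cover and A. Shenhar, "Compound Bayes predictors for sequences with apparent Markov structure," *IEEE Trans. Systems, Man, and Cybernetics*, vol. SMC-7, pp. 421–424, 1977.

[2] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific Journal of Mathematics*, vol. 6, pp. 1–8, 1956.

[3] J. Hannan, "Approximation to Bayes risk in repeated play," *Contributions to the Theory of Games*, vol. III, pp. 97–139, Princeton, 1957.

[4] T. M. Cover, "Behavior of sequential predictors of binary sequences," *Trans. Fourth Prague Conference on Information Theory*, pp. 263–272, 1967.

[5] M. Feder, N. Merhav, and M. Gutman, "Universal prediction of individual sequences," *IEEE Trans. Information Theory*, vol. 38, pp. 1258–1270, 1992.

[6] N. Cesa-Bianchi and G. Lugosi, "On prediction of individual sequences," *Annals of Statistics*, vol. 27, pp. 1865–1895, 1999.

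[7] N. J. A. Harvey, C. Liaw, E. Perkins, and S. Randhawa, "Optimal anytime regret with two experts," arXiv:2002.08994, 2020.

[8] J. Calder and N. Drenska, "On prediction from expert advice with more than five experts," arXiv:2610.05186, 2026.

[9] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *Proc. 20th International Conference on Machine Learning*, 2003.

[10] N. Drenska and R. V. Kohn, "A PDE approach to the prediction of a binary sequence with advice from two history-dependent experts," arXiv:2007.12732, 2020.

[11] N. Drenska and J. Calder, "Online prediction with history-dependent experts: The general case," arXiv:2008.00052, 2020.

[12] J. Calder and N. Drenska, "Asymptotically optimal strategies for online prediction with history-dependent experts," arXiv:2008.13703, 2020.

[13] A. György, T. Linder, and G. Lugosi, "Efficient tracking of large classes of experts," *IEEE Trans. Information Theory*, vol. 58, 2012; arXiv:1110.2755.
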